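# On Suspending Actions in Cost-Aware Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cost-aware testing model of Vershinin, Cohen and Gurewitz, each sample has a random cost, and the decision-maker may cancel an acquisition that has become too expensive. We ask whether anything is gained by suspending it instead, so that it can be resumed later. Restart theory rules out a gain in expected cost, and Hayashi's theorem on adaptive discrimination suggests that there is none in error exponents either. We show that suspension does improve error exponents, even with two hypotheses, one action, and costs independent of the hypothesis and the samples. We first find the exponent region of canceling policies under a hard budget $B$, and show that storing $o(B)$ suspended acquisitions does not enlarge it. For a class of heavy-tailed costs including the Pareto and log-normal laws, any linear amount of storage improves every boundary point except the one with equal exponents, which cannot be improved. For symmetric observations with such costs, suspension therefore lowers the $(1-\delta^\beta)$-quantile of the total cost at error level $\delta$, to first order, exactly when $0<\beta<1$. For two-valued costs we determine the region with suspension exactly, and show that one exponent can nearly double while the other is held fixed.

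## I. Introduction

A sequential test collects data until the evidence suffices for a decision. Wald [1] analyzed such tests for a single source of samples, and Chernoff [2] allowed the Decision-Maker (DM) to choose among several. When sources have different prices, the relevant resource is the total cost paid, and a good design maximizes expected information per expected cost [3], [4]. Random latencies have also been studied in this setting [5].

Vershinin, Cohen and Gurewitz [4] added preemption. In their ex-ante model a random cost accrues while an action runs, and the DM may cancel the action at a deadline $T$. A sample then costs $\kappa(T)=\mathbb E[\min\{C,T\}]/\mathbb P(C\le T)$ on average, and they characterize when this is below $\mathbb E[C]$.

Cancellation discards the work already paid for. A simulation, a file transfer or a text generation can often be paused and continued later. Does a DM that can *suspend* actions test better than one that can only cancel them?

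Two established results suggest that it does not. First, when fresh runs are always available, a fixed cutoff minimizes the expected time to a success, and there is no reason to return to an abandoned run. This goes back to Luby, Sinclair and Zuckerman [6] and to Gittins' index theorem [7], and index theorems also hold for exponential objectives [8], [9]. Second, with two hypotheses and a fixed number of samples, adaptive choice of actions does not improve the Hoeffding tradeoff [10], [11] between the error exponents. This is Hayashi's theorem [12]; see also [13]. Other related work treats the tail of the time to a single success under restarts [14], and suspend-and-resume schedules for a fixed finite set of processes [15].

We show that these two results do not combine. Under a hard budget, suspended actions let the DM postpone its choice of deadline until it has seen most of the data, and this changes the error exponents. The paper has three main parts.

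- **The region under cancellation.** We find all exponent pairs that adaptive canceling policies achieve, for general cost laws. The region is unchanged if $o(B)$ actions may be suspended (Theorem 1).
- **When suspension helps.** It does not improve the expected cost, the exponent of the average error, or any exponent under Erlang or hyperexponential costs (Proposition 1, Theorem 2). Our main result is that it improves every boundary point with unequal exponents at which a finite deadline is optimal, under mild regularity (Theorem 3). This yields a first-order saving in high quantiles of the total cost (Theorem 4).
- **An exact solution.** For two-valued costs, suspension replaces a maximum of two functions by its concave envelope (Theorem 5). The gain in one exponent can approach a factor of two (Proposition 2).

Three proof ideas are borrowed. The potentials behind Lemma 1 and Proposition 1 are those of index theory [6]–[8]. Lemma 2 is a potential argument in the manner of Blackwell approachability [16]. Splitting a parameter to attain a concave envelope is familiar from Aumann and Maschler [17]. The proofs below are self-contained.

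## II. System Model

### A. Notation

Logarithms are natural. For a distribution function $F$ we write $\bar F=1-F$, and $h=F'/\bar F$ is its hazard rate where this exists. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$, and $d(x\|p)$ for the Kullback–Leibler divergence between Bernoulli laws. Constants in $O(\cdot)$ do not depend on the budget.

### B. Model

There are two equally likely hypotheses $\theta\in\{0,1\}$ and a finite set of actions $\mathcal A$. Under hypothesis $\theta$, the successive samples delivered by action $a$ are i.i.d. with density $f_\theta^a$, independently across actions.

Each use of action $a$ is a *request*. It has its own hidden cost $C_a\in(0,\infty)$, with known distribution function $F_a$. Costs are independent of one another, of $\theta$ and of the samples. The *age* of a request is the amount already paid for it.

At each step the DM selects a new or an open request, and a finite quantum $q>0$. If the request has age $t$ and cost $C$, the DM pays $\min\{C-t,q\}$. If $C\le t+q$, it receives a sample. Otherwise the request reaches age $t+q$, and the DM either cancels it or leaves it open.

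A policy may be randomized and may use everything it has observed. We require that, whatever the sample values, it almost surely takes finitely many steps within any finite amount of cost. A *canceling* policy never has more than one open request. This class contains the deadline policies of [4], and allows actions and deadlines to depend on the data. A *suspending* policy is unrestricted.

We assume the following for every action.

- **(A1)** The laws $f_0^a$ and $f_1^a$ are distinct and mutually absolutely continuous.
- **(A2)** $\kappa_a^*:=\inf_T\kappa_a(T)>0$, where $\kappa_a(T)=\mathbb E[\min\{C_a,T\}]/F_a(T)$.

Deadlines $T$ always range over finite values with $F_a(T)>0$. Assumption (A2) says that restarts cannot make samples arbitrarily cheap.

### C. Error Exponents

A policy has *budget* $B$ if no quantum exceeds the unspent part of $B$. Let $\alpha_i$ be its error probability under hypothesis $i$. A pair $(E_0,E_1)\in(0,\infty)^2$ is *achievable* if some family of budget-$B$ policies has $\alpha_i\le e^{-E_iB+o(B)}$ for $i=0,1$. Denote the achievable regions of canceling and suspending policies by $\mathcal R_{\rm C}\subseteq\mathcal R_{\rm S}$.

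For $s\in[0,1]$ let
$$\rho_a(s)=\int (f_0^a)^{1-s}(f_1^a)^s,\qquad f_s^a=\frac{(f_0^a)^{1-s}(f_1^a)^s}{\rho_a(s)},\qquad \ell(s)=(1-s)E_0+sE_1 .$$
The function $\rho_a$ is continuous, strictly log-convex, smooth on $(0,1)$, and equal to $1$ at both endpoints. Put $\rho_{\min}=\min_{a,s}\rho_a(s)>0$.

Let $\mathbb E_s$ denote expectation when samples have the densities $f_s^a$. Let $N_a$ count the samples from action $a$, and let $Z$ be the accumulated Log-Likelihood Ratio (LLR) of hypothesis $1$ against $0$. A change of measure gives
$$\mathbb E_0\,e^{sZ}=\mathbb E_s\prod_a\rho_a(s)^{N_a}.\tag{1}$$

The minimum of $e^{E_0B}\alpha_0+e^{E_1B}\alpha_1$ over decision rules is attained by declaring $1$ when $Z\ge(E_0-E_1)B$. It equals
$$W:=\mathbb E_0\min\{e^{E_0B},e^{E_1B+Z}\}\le e^{\ell(s)B}\,\mathbb E_0\,e^{sZ}.\tag{2}$$
A pair is therefore achievable exactly when $W\le e^{o(B)}$ can be arranged.

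## III. Canceling Policies under a Hard Budget

For $r\in(0,1)$ and $g\ge0$, define
$$\Psi_a(T,g,r)=\mathbb E\big[r^{\mathbf 1\{C_a\le T\}}e^{g\min\{C_a,T\}}\big]=1+\int_{(0,T]}e^{gt}\big(g\bar F_a(t)\,dt-(1-r)\,dF_a(t)\big).\tag{3}$$
As a function of $g$, this starts below $1$ and increases to infinity. Let $G_a(T,r)$ be the value of $g$ at which it equals $1$, and set
$$G_a(r)=\sup_TG_a(T,r),\qquad \gamma(s)=\max_aG_a(\rho_a(s)).$$

The function $G_a(T,\cdot)$ is smooth and strictly decreasing. Jensen's inequality gives
$$G_a(T,r)\le\frac{\ln(1/r)}{\kappa_a(T)},\qquad G_a(T,r^x)\le x\,G_a(T,r)\quad(x\ge1).\tag{4}$$
Hence $G_a$ is finite and continuous, and tends to $0$ as $r\to1$. With $G_a(1)=0$, the function $\gamma$ is continuous on $[0,1]$ and vanishes at the endpoints.

**Lemma 1.**

(i) Let $r_a\in(0,1)$ and $g\ge\max_aG_a(r_a)$. A policy that starts with $m$ open requests and spends at most $b$ satisfies
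$$\mathbb E\prod_ar_a^{N_a}\ge(\min_ar_a)^m e^{-gb}.$$
This holds for every fixed realization of the sample sequences.

(ii) Repeat action $a$ with deadline $T$ for as long as at least $T$ of a budget $b$ remains. Let $N$ and $M$ count the samples and the timeouts. If $r\in(0,1)$, $\omega\in(0,1]$, and $g$ solves $r\,\mathbb E[e^{gC_a};C_a\le T]+\omega e^{gT}\bar F_a(T)=1$, then
$$\mathbb E[r^N\omega^M]\le e^{-g(b-T)}.$$
For $\omega=1$, the solution is $g=G_a(T,r)$.

*Proof.* See Appendix A. ∎

By (1) and Lemma 1, suspension cannot improve the exponent of the upper bound in (2) for any $s$. A converse, however, needs a lower bound on $W$ itself. The next lemma gives one when such bounds hold separately on every short block of the experiment.

**Lemma 2.** Consider policies indexed by budgets $B\to\infty$. Suppose there is a constant $K$ such that the following exist for every integer $k\ge1$ and all large $B$.

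- There are σ-algebras $\mathcal G_0\subseteq\dots\subseteq\mathcal G_k$, where $\mathcal G_k$ contains all that the policy observes and the LLR on $\mathcal G_j$ is $Z_1+\dots+Z_j$.
- There are $\mathcal G_j$-measurable affine functions $\ell_j$ on $[0,1]$ with
$$|\ell_j|\le KB/k,\qquad\sum_j\ell_j\le B\ell+K,\qquad\mathbb E_0\big[e^{\ell_j(s)+sZ_j}\mid\mathcal G_{j-1}\big]\ge e^{-o(B)},$$
where $o(B)$ is deterministic and uniform in $j$ and $s\in(0,1)$.

Then $W\ge e^{-o(B)}$.

*Proof.* See Appendix B. ∎

**Theorem 1.** The region of canceling policies is
$$\mathcal R_{\rm C}=\{(E_0,E_1):\ \ell(s)\le\gamma(s)\text{ for some }s\in(0,1)\}.$$
Outside this region, $W$ grows exponentially for every family of policies that keep at most $m(B)=o(B)$ requests open.

*Proof.* Suppose $\ell(s)\le\gamma(s)$. By (1), (2) and Lemma 1(ii), repeating action $a$ with deadline $T$ gives
$$W=O\big(e^{(\ell(s)-G_a(T,\rho_a(s)))B}\big).$$
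Take $a$ attaining $\gamma(s)$, and let $T$ move along a maximizing sequence sufficiently slowly with $B$. Then $W\le e^{o(B)}$.

Otherwise $\ell-\varepsilon>\gamma$ on $[0,1]$ for some $\varepsilon>0$. Put $b=B/k$, and let $\mathcal G_j$ be the history up to total cost $jb$, splitting quanta where necessary. By (1) and Lemma 1(i),
$$\mathbb E_0[e^{sZ_j}\mid\mathcal G_{j-1}]\ge\rho_{\min}^{m(B)}e^{-\gamma(s)b}.\tag{5}$$
Apply Lemma 2 to the pair $(E_0-\varepsilon,E_1-\varepsilon)$, with $\ell_j=b(\ell-\varepsilon)$. For the original pair this gives $W\ge e^{\varepsilon B-o(B)}$. ∎

*Remark.* By (3), $g=G_a(T,\rho_a(s))$ solves
$$g=\frac{1-\rho_a(s)}{\kappa_a(T,g)},\qquad\kappa_a(T,g)=\frac{\int_0^Te^{gt}\bar F_a(t)\,dt}{\int_{(0,T]}e^{gt}\,dF_a(t)}.$$
This is the hard-budget form of the information-per-cost principle of [4], whose effective cost is $\kappa_a(T,0)$. The quantity $\sup_T1/\kappa_a(T,g)$ is a Gittins index with a negative discount rate, as in [9]. For unit costs, Theorem 1 reduces to Hayashi's theorem for finitely many actions.

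## IV. Impact of Action Suspension

### A. When Suspension Does Not Help

We begin with the criterion of [4]. The following statement is essentially that of [6], transferred to testing.

**Proposition 1.** For any finite number of hypotheses and any $\delta\in(0,1)$, the infimum of the expected total cost, subject to average error at most $\delta$, is the same for suspending and canceling policies. It equals the infimum in the model with fixed costs $\kappa_a^*$.

*Proof.* See Appendix C. ∎

Under a hard budget, suspension has the following limits.

**Theorem 2.**

(i) Suspending policies satisfy $\alpha_0+\alpha_1\ge e^{-E^*B-o(B)}$, where $E^*=\max_s\gamma(s)$. Thus $\mathcal R_{\rm S}$ and $\mathcal R_{\rm C}$ agree on the diagonal $E_0=E_1$.

(ii) $\mathcal R_{\rm S}\subseteq2\,\mathcal R_{\rm C}$.

(iii) If every cost law is Erlang or hyperexponential, then $\mathcal R_{\rm S}=\mathcal R_{\rm C}$.

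*Proof.* See Appendix D. ∎

### B. When Suspension Helps

Call a deadline $T$ *regular* for action $a$ if $\bar F_a(T)>0$, $F_a$ has a continuous density near $T$, and $F_a$ does not coincide on $[0,T]$ with an exponential distribution function.

Suppose the DM holds many requests of age $T$. By resuming each one briefly, it obtains nearly a Poisson stream of samples of rate $h_a(T)$. The exponent of that stream is $h_a(T)(1-r)$, while fresh requests have exponent $G_a(T,r)$. At an optimal regular deadline, these two functions of $r$ always cross transversally.

**Lemma 3.** If a regular deadline $T$ attains $G_a(r)$, and $\lambda=h_a(T)$, then
$$G_a(T,r)=\lambda(1-r)\qquad\text{and}\qquad\partial_rG_a(T,r)<-\lambda.$$

*Proof.* Drop the index $a$. Let $g=G(r)$ and $A(t)=\Psi(t,g,r)-1$. Optimality of $T$ gives $A\ge0$ everywhere and $A(0)=A(T)=0$. Thus $A'(T)=0$, which by (3) is $g=\lambda(1-r)$. Consequently,
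$$dA=(1-r)e^{gt}(\lambda\bar F\,dt-dF).$$

For $r'$ near $r$, put $g'=\lambda(1-r')$. By (3) and integration by parts,
$$\Psi(T,g',r')-1=\frac{1-r'}{1-r}\int_{(0,T]}e^{(g'-g)t}dA(t)=\frac{1-r'}{1-r}\,\lambda(r'-r)\int_0^Te^{(g'-g)t}A(t)\,dt .$$
Differentiating at $r'=r$ gives
$$\partial_r\Psi-\lambda\,\partial_g\Psi=\lambda\int_0^TA(t)\,dt.$$
The right side is positive. Otherwise the right-continuous function $A$ would vanish on $[0,T]$, so that $dF=\lambda\bar F\,dt$ there, contrary to regularity. Hence $\partial_rG=-\partial_r\Psi/\partial_g\Psi<-\lambda$. ∎

A pair is a *boundary point* of $\mathcal R_{\rm C}$ if $\max_s(\gamma(s)-\ell(s))=0$. By Theorem 1, no canceling policy improves both of its coordinates.

**Theorem 3.** Let $(E_0,E_1)$ be a boundary point of $\mathcal R_{\rm C}$ with $E_0\ne E_1$. Suppose that $\ell(s)=G_a(T,\rho_a(s))$ for some $s\in(0,1)$, some action $a$ and some regular deadline $T$. Then for every $\mu>0$ there is $\nu>0$ such that $(E_0+\nu,E_1+\nu)$ is achieved by policies that use only action $a$ and keep at most $\mu B$ requests open.

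*Proof.* Drop the index $a$, and put $r=\rho(s)$ and $g=\ell(s)$.

*Step 1: two tilts.* Define the exponents of fresh and of resumed requests,
$$\gamma_{\rm F}(x)=G(T,\rho(x)),\qquad\gamma_{\rm R}(x)=h(T)(1-\rho(x)).$$
We have $\gamma_{\rm F}\le\gamma\le\ell$, with equality at $s$. Hence $T$ attains $G(r)$, and
$$\gamma_{\rm F}'(s)=E_1-E_0\ne0.\tag{6}$$
In particular $\rho'(s)\ne0$. Lemma 3 now gives $\gamma_{\rm F}(s)=\gamma_{\rm R}(s)=g$ and $\gamma_{\rm F}'(s)\ne\gamma_{\rm R}'(s)$.

For a small $\zeta$ of the appropriate sign, the points $s_{\rm F}=s+\zeta$ and $s_{\rm R}=s-\zeta$ therefore lie in $(0,1)$ and satisfy $\gamma_{\rm F}(s_{\rm F})+\gamma_{\rm R}(s_{\rm R})>2g$. Since $h$ is continuous near $T$, we can fix $\tau>0$ such that
$$g_{\rm F}=\gamma_{\rm F}(s_{\rm F}),\qquad g_{\rm R}=(1-\rho(s_{\rm R}))\min_{[T,T+\tau]}h$$
are positive and
$$\Delta:=\tfrac12(g_{\rm F}+g_{\rm R})-g>0.$$

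*Step 2: the policy.* Let $g^+$ be the solution in Lemma 1(ii) for $\omega=1/e$. Since $\bar F(T)>0$, we have $g^+>g$. Decrease $\mu$ so that $3\mu\le g^+-g$. Then take $\varepsilon\in(0,1)$ small enough that
$$\varepsilon g^+\le\mu,\qquad(\mu-\varepsilon/\tau)\ln\frac1{\rho(s_{\rm R})}\ge\varepsilon g_{\rm R}.\tag{7}$$

In the first stage, repeat the action with deadline $T$ and budget $(1-\varepsilon)B$. Keep open the first $m=\lfloor\mu B\rfloor-1$ requests that time out, and cancel later ones. Let $M$ be the number of timeouts and $Z'$ the LLR of this stage. If $M<m$, stop. Otherwise spend a budget $\varepsilon B$ on one of two options.

- **F:** continue with fresh requests and deadline $T$.
- **R:** resume the stored requests in turn, once each with quantum $\tau$, until none is left or less than $\tau$ of the budget remains.

With $u=(E_1-E_0)B+Z'$, the DM takes the option $i\in\{{\rm F},{\rm R}\}$ that minimizes $s_iu-\varepsilon Bg_i$.

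*Step 3: the second stage.* Let $N_i$ be the number of samples that option $i$ delivers. We claim that, conditionally on the first stage,
$$\mathbb E\,\rho(s_i)^{N_i}=O(e^{-\varepsilon Bg_i}).\tag{8}$$
For F this is Lemma 1(ii).

For R, the residual costs of the stored requests are i.i.d. with hazard rate $h(T+t)$ for $0\le t\le\tau$. By (3) applied to this residual law, each resumption multiplies $\rho(s_{\rm R})^{N_{\rm R}}e^{g_{\rm R}S}$ by a factor of mean at most $1$, where $S$ is the cost paid in this stage. The event $S>\varepsilon B-\tau$ therefore contributes at most $e^{-g_{\rm R}(\varepsilon B-\tau)}$ to (8).

On the complementary event all $m$ requests were resumed, and at most $\varepsilon B/\tau$ of them timed out again. Then $N_{\rm R}\ge m-\varepsilon B/\tau$, and (7) completes the proof of (8).

*Step 4: the error.* On $\{M\ge m\}$, bound the minimum in (2) using the tilt $s_i$ of the chosen option. By (8), its conditional expectation given the first stage is at most
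$$O(1)\exp\Big(E_0B+\min_i(s_iu-\varepsilon Bg_i)\Big)\le O(1)\exp\big(gB+sZ'-\varepsilon B(g+\Delta)\big).$$
Here we bounded the minimum by the average, and used $E_0B+su=gB+sZ'$. Lemma 1(ii) gives $\mathbb E_0e^{sZ'}=O(e^{-g(1-\varepsilon)B})$. This event thus contributes $O(e^{-\varepsilon\Delta B})$ to $W$.

Let $N$ count the first-stage samples. By Lemma 1(ii) and (7), the event $\{M<m\}$ contributes at most
$$e^{gB}\,\mathbb E[r^N;M<m]\le e^{(g+\mu)B}\,\mathbb E[r^Ne^{-M}]=O\big(e^{(g+\mu-(1-\varepsilon)g^+)B}\big)=O(e^{-\mu B}).$$
Hence $W=O(e^{-\nu B})$ with $\nu=\min\{\varepsilon\Delta,\mu\}$. ∎

The same construction gains nothing from two ordinary actions. Both of their curves lie below $\ell$, so if both touch it at $s$ they are tangent there. The curve $\gamma_{\rm R}$ can cross $\ell$ because resumption becomes available only after the first stage has been paid for.

Call $F$ *regular heavy-tailed* if it is continuous, has a continuous density on $\{F>0\}$, satisfies $F(t)=o(t)$ as $t\to0$, and has $\mathbb Ee^{gC}=\infty$ for all $g>0$. Examples are all Pareto and log-normal laws, and log-logistic laws with shape greater than $1$.

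**Corollary 1.** If every cost law is regular heavy-tailed, then suspension improves both coordinates of a boundary point of $\mathcal R_{\rm C}$ if and only if $E_0\ne E_1$.

*Proof.* The diagonal case is Theorem 2(i). For the rest, by Theorem 3 it suffices to show that each $G_a(r)$ is attained at a regular deadline. Drop the index $a$ and put $g=G(r)$.

As $T\to\infty$, we have $\Psi(T,g/2,r)\ge r\,\mathbb E[e^{gC/2};C\le T]\to\infty$. Thus $G(T,r)<g/2$ for large $T$. As $T$ decreases to $\inf\{F>0\}$, we have $\kappa(T)\ge T\bar F(T)/F(T)\to\infty$, so $G(T,r)\to0$ by (4). By continuity the supremum is attained in between. The maximizer is regular, since $C$ is unbounded and $F(t)=o(t)$. ∎

Together with Theorem 2(iii), this settles the question for the four cost families analyzed in [4]. Suspension helps for their Pareto and log-logistic costs, and does not help for their Erlang and hyperexponential costs. In the hyperexponential case cancellation itself is beneficial [4], so a gain from canceling need not bring a further gain from suspending.

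### C. Impact on the Tail of the Total Cost

Unequal exponents also arise from a criterion that treats the hypotheses alike. Keep the average-error constraint of [4], and replace the expected cost by a high quantile.

For $\beta>0$, let $B_{\rm C}(\delta,\beta)$ be the infimum of those $B$ for which some canceling policy has average error at most $\delta$ and
$$\mathbb P(\text{total cost}>B)\le\delta^\beta .$$
Define $B_{\rm S}(\delta,\beta)$ likewise for suspending policies. For unit costs, this is the almost-fixed-length setting of Lalitha and Javidi [18].

**Theorem 4.** Suppose $\rho_a(s)=\rho_a(1-s)$ for all $a$ and $s$, as holds for Gaussian shifts and binary symmetric observations. Put $\bar\beta=\min\{\beta,1\}$ and
$$E(\beta)=\max_s\frac{\gamma(s)}{\bar\beta(1-s)+s}.$$
Then $B_{\rm C}\sim\ln(1/\delta)/E(\beta)$ as $\delta\to0$. If $\beta\ge1$, then $B_{\rm S}\sim B_{\rm C}$. If $0<\beta<1$ and the cost laws are regular heavy-tailed, then $\limsup_{\delta\to0}B_{\rm S}/B_{\rm C}<1$.

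*Proof.* See Appendix E. ∎

For these models, suspension gives no first-order saving in the mean cost or in the worst-case cost, but it gives one at every intermediate level $0<\beta<1$.

## V. Two-Valued Costs

Consider a single action whose cost is $1$ with probability $p\in(0,1)$, a *hit*, and $1+c$ otherwise, a *miss*. An example is a cache lookup that may have to be followed by a remote fetch of cost $c>0$. Fresh requests with deadline $1$, and resumed misses, have the concave exponents
$$\gamma_{\rm F}(s)=-\ln\big(1-p+p\rho(s)\big),\qquad\gamma_{\rm R}(s)=-\tfrac1c\ln\rho(s).$$
Let $\hat\gamma$ be the least concave majorant of $\max\{\gamma_{\rm F},\gamma_{\rm R}\}$ on $[0,1]$. For a function $\varphi$, write
$$\Lambda_\varphi(s)=p\rho(s)e^{\ell(s)}+(1-p)e^{(1+c)\ell(s)-c\varphi(s)}.$$

**Theorem 5.** For two-valued costs,
$$\mathcal R_{\rm C}=\Big\{(E_0,E_1):\min_s\Lambda_{\max\{\gamma_{\rm F},\gamma_{\rm R}\}}(s)\le1\Big\},\qquad\mathcal R_{\rm S}=\Big\{(E_0,E_1):\min_s\Lambda_{\hat\gamma}(s)\le1\Big\}.$$

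*Proof.* Only the deadlines $1$ and $1+c$ matter in Theorem 1. Their conditions are $\Lambda_{\gamma_{\rm F}}(s)\le1$ and $\Lambda_{\gamma_{\rm R}}(s)\le1$, respectively. This gives $\mathcal R_{\rm C}$.

Suppose $\Lambda_{\hat\gamma}(s)\le1$. Since both exponents are concave and continuous, there are $w,s_{\rm F},s_{\rm R}\in[0,1]$ with
$$s=ws_{\rm F}+(1-w)s_{\rm R},\qquad\hat\gamma(s)=w\gamma_{\rm F}(s_{\rm F})+(1-w)\gamma_{\rm R}(s_{\rm R}).$$

Run fresh requests to age $1$, which reveals their full costs, and suspend the misses. Stop when the sum $\Sigma$ of the full costs first reaches $B-1-c$. Let $t$ be $c$ times the number of misses, let $Z'$ be the current LLR, and put $u=(E_1-E_0)B+Z'$.

Now either complete all misses (R), or run $\lfloor t\rfloor$ fresh requests with deadline $1$ (F). Choose the option that minimizes $s_iu-t\gamma_i(s_i)$. The total cost is at most $\Sigma\le B$. Bounding the minimum by the $w$-average, as in the proof of Theorem 3, gives
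$$W\le O(1)\,\mathbb E_0\exp\big(\ell(s)\Sigma+sZ'-t\hat\gamma(s)\big).$$
The exponential is a product of i.i.d. factors of mean $\Lambda_{\hat\gamma}(s)\le1$, stopped at a bounded time. Hence $W=O(1)$.

The converse is proved in Appendix F. ∎

The next proposition shows that the gain in the smaller exponent can be large.

**Proposition 2.** Let $pc>1$, and let the observations be a Gaussian shift with divergence $D$, so that $\rho(s)=e^{-Ds(1-s)}$. Fix $E_1=D/(1+c)$. Let $E_0^{\rm C}$ and $E_0^{\rm S}$ be the largest values of $E_0$ in the two regions. Then
$$\limsup_{D\to\infty}(1+c)E_0^{\rm C}\le m_{\rm C}:=\max\Big\{\ln\tfrac1{1-p},\ (1+c)\,d\big(\tfrac1{1+c}\big\|p\big)\Big\},$$
$$\liminf_{D\to\infty}(1+c)E_0^{\rm S}\ge m_{\rm S}:=\ln\tfrac1{1-p}+c\,d\big(\tfrac1c\big\|p\big).$$

*Proof.* See Appendix G. ∎

For $p=1/2$ and $c=4$, we get $m_{\rm C}\approx0.964$ and $m_{\rm S}\approx1.216$, a gain of about 26%. For $c=(1+\sqrt{2p})/p$ and $p\to0$, each of the three quantities appearing in $m_{\rm C}$ and $m_{\rm S}$ is $(1+o(1))p$. Thus $m_{\rm S}/m_{\rm C}\to2$.

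## VI. Conclusion

Whether an interrupted action should be kept depends on the performance criterion. For the expected cost, and for the average error of a binary test under a hard budget, canceling loses nothing at first order. For unequal error exponents and regular heavy-tailed costs, every canceling policy is strictly suboptimal. One look at the LLR suffices to obtain a gain, and a number of stored requests proportional to the budget is necessary.

We determined $\mathcal R_{\rm S}$ exactly for a single action with two-valued costs, and for Erlang and hyperexponential costs. For Pareto costs we proved that it strictly contains $\mathcal R_{\rm C}$ and lies within $2\mathcal R_{\rm C}$. We did not optimize the gain $\nu$, and the exact region remains open. The hard-budget problem with more than two hypotheses is not treated here.

## Appendix: Deferred Proofs

### A. Proof of Lemma 1

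(i) For ages $t$ with $\bar F_a(t)>0$, let
$$v_a(t)=\inf_{t\le T<\infty}\mathbb E\big[r_a^{\mathbf 1\{C_a\le T\}}e^{g(\min\{C_a,T\}-t)}\mid C_a>t\big].$$
Then $r_a\le v_a\le1$, and $v_a(0)=1$ because $g\ge G_a(r_a)$. Restricting the infimum to $T\ge t'>t$ gives
$$v_a(t)\le\mathbb E\big[r_ae^{g(C_a-t)}\mathbf 1\{C_a\le t'\}+e^{g(t'-t)}v_a(t')\mathbf 1\{C_a>t'\}\mid C_a>t\big].$$

Let $S$ be the cost paid so far, and consider
$$e^{gS}\prod_ar_a^{N_a}\prod_{\text{open requests}}v_a(\text{age}).$$
Opening a request leaves this unchanged, and canceling one cannot decrease it. By the last inequality, serving a request does not decrease its conditional mean. It is therefore a submartingale. It is bounded by $e^{gb}$, starts at no less than $(\min_ar_a)^m$, and ends at no more than $e^{gb}\prod_ar_a^{N_a}$. Optional stopping gives the claim.

(ii) The process $r^N\omega^Me^{gS}$, observed after each request, is a bounded martingale of mean $1$. At termination $S>b-T$. ∎

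### B. Proof of Lemma 2

Put $b=B/k$, and write $Y_j(s)=\ell_j(s)+sZ_j=Y_j(0)+sU_j$. Additional information can only reduce $W$, so
$$W\ge e^{-K}\,\mathbb E_0\exp\Big(\sum_jY_j(0)+\min\Big\{0,\sum_jU_j\Big\}\Big).\tag{9}$$
Also $\mathbb E_0[e^{Y_j(s)}\mid\mathcal G_{j-1}]\le e^{Kb}$ for $s\in[0,1]$.

Fix $\sigma\in(0,1/2)$ and put $L=(K+1)/\sigma$. For $s\in[\sigma,1-\sigma]$,
$$\mathbb E_0[e^{Y_j(s)};|U_j|>Lb\mid\mathcal G_{j-1}]\le e^{-\sigma Lb}\,\mathbb E_0[e^{Y_j(s+\sigma)}+e^{Y_j(s-\sigma)}\mid\mathcal G_{j-1}]\le2e^{-b}.$$
Thus, for fixed $k$, the function
$$\psi_j(s)=\ln\mathbb E_0[e^{Y_j(s)};|U_j|\le Lb\mid\mathcal G_{j-1}]$$
is at least $-o(B)$ on $[\sigma,1-\sigma]$. It is convex and at most $Kb$ on $[0,1]$.

For $s<\sigma$, write $\sigma=(1-w)s+w$ with $w\le\sigma$. Convexity gives $\psi_j(\sigma)\le(1-w)\psi_j(s)+wKb$. The same argument applies near $1$, so
$$\psi_j(s)\ge-2\sigma Kb-o(B)\quad\text{for all }s\in[0,1].\tag{10}$$

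Let $\eta=1/(b\sqrt k)$ and $\phi(u)=-\eta^{-1}\ln(1+e^{-\eta u})$. Then $\phi(u)\le\min\{0,u\}$, $0<\phi'<1$ and $\phi''\ge-\eta/4$. Define
$$V_j=\exp\Big(\sum_{i\le j}Y_i(0)+\phi\Big(\sum_{i\le j}U_i\Big)\Big),\qquad s_j=\phi'\Big(\sum_{i<j}U_i\Big).$$
The tilt $s_j$ is $\mathcal G_{j-1}$-measurable. Taylor's theorem gives $V_j\ge V_{j-1}e^{Y_j(s_j)-\eta U_j^2/8}$. By (10),
$$\mathbb E_0[V_j\mid\mathcal G_{j-1}]\ge V_{j-1}\exp\big(-2\sigma Kb-\eta L^2b^2/8-o(B)\big).$$
We have $V_0=2^{-1/\eta}$, and $W\ge e^{-K}\mathbb E_0V_k$ by (9). Therefore
$$\liminf_{B\to\infty}\frac{\ln W}B\ge-2\sigma K-\frac{\ln2+L^2/8}{\sqrt k}.$$
Let $k\to\infty$, and then $\sigma\to0$. ∎

### C. Proof of Proposition 1

Define
$$u_a(t)=\sup_{t\le T<\infty}\mathbb E\big[\kappa_a^*\mathbf 1\{C_a\le T\}-(\min\{C_a,T\}-t)\mid C_a>t\big].$$
Then $0\le u_a\le\kappa_a^*$ and $u_a(0)=0$. For a policy of finite expected cost, the argument of Appendix A shows that
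$$S-\sum_a\kappa_a^*N_a-\sum_{\text{open requests}}u_a(\text{age})$$
is a submartingale starting at $0$. Monotone convergence gives $\mathbb ES\ge\sum_a\kappa_a^*\mathbb EN_a$ at termination.

A DM facing the fixed costs $\kappa_a^*$ can simulate the random costs privately, and buy a sample whenever a simulated request completes. It has the same error and pays $\sum_a\kappa_a^*\mathbb EN_a$ on average.

Conversely, each purchase of a fixed-cost policy can be implemented by repeating the action, with a nearly optimal deadline, until a sample arrives. The expected price is then arbitrarily close to $\kappa_a^*$. ∎

### D. Proof of Theorem 2

(i) Let $s_a\in(0,1)$ minimize $\rho_a$, and put $r_a=\rho_a(s_a)$, so that $E^*=\max_aG_a(r_a)$. Let $Q$ be the law under which action $a$ yields samples from $f^a_{s_a}$. Let $L_a(n)$ be the LLR of its first $n$ samples. Under $Q$ this is a zero-mean random walk, since $\rho_a'(s_a)=0$.

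The densities of these $n$ samples under the two hypotheses, relative to $Q$, are $r_a^ne^{-s_aL_a(n)}$ and $r_a^ne^{(1-s_a)L_a(n)}$. Hence
$$\alpha_0+\alpha_1\ge\mathbb E_Q\prod_ar_a^{N_a}e^{-|L_a(N_a)|}.$$
Fix $\varepsilon>0$. By the strong law, there is $K$ such that, with $Q$-probability at least $1/2$, we have $e^{-|L_a(n)|}\ge e^{-K}r_a^{\varepsilon n}$ for all $a$ and $n$. Condition on the sample sequences, and apply Lemma 1(i) and (4). This gives
$$\alpha_0+\alpha_1\ge\tfrac12e^{-K|\mathcal A|}e^{-(1+\varepsilon)E^*B}.$$

(ii) Apply Hölder's inequality on each of the two decision events. Together with (1) and Lemma 1(i), this gives
$$e^{-\gamma(s)B}\le\mathbb E_0e^{sZ}\le\alpha_0^{1-s}+\alpha_1^s.$$
An achievable pair thus has $\min\{(1-s)E_0,sE_1\}\le\gamma(s)$. At $s=E_0/(E_0+E_1)$ this reads $\ell(s)/2\le\gamma(s)$.

(iii) Drive the completions of action $a$ by a Poisson clock of rate $\lambda_a$ that runs only while that action is being paid for. For an Erlang$(k_a,\lambda_a)$ cost, a request completes at its $k_a$-th tick. For a hyperexponential cost, put $k_a=1$ and $\lambda_a=h_a(0)=\sup h_a$, and let a tick complete a request of age $t$ with probability $h_a(t)/\lambda_a$.

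In both cases,
$$G_a(r)\ge\lambda_a(1-r^{1/k_a}).\tag{11}$$
This follows from (3), by letting $T\to\infty$ in the first case and $T\to0$ in the second.

Enlarge the history by revealing the ticks, and by revealing the $n$-th sample of action $a$ at tick $nk_a$ of its clock. The policy cannot receive that sample earlier. In a block of cost $b$ containing $\Pi_a$ ticks of clock $a$, at most $1+\Pi_a/k_a$ samples of that action are revealed.

Let $t_a$ be the cost spent on action $a$ so far in the block. For $x_a\in(0,1)$, the process $\prod_ax_a^{\Pi_a}e^{\lambda_a(1-x_a)t_a}$ is a bounded martingale under any sample law. Take $x_a=\rho_a(s)^{1/k_a}$. By (1) and (11), inequality (5) holds for the enlarged history, with $|\mathcal A|$ in place of $m(B)$. The converse of Theorem 1 now applies to all suspending policies. ∎

### E. Proof of Theorem 4

*Lower bounds.* Suppose the constraints can be met with $B=\ln(1/\delta)/E$ for some $E>E(\beta)$, along a sequence $\delta\to0$. Truncate the policy at cost $B$, and declare $0$ exactly when it has declared $0$ by then. This test has $\alpha_0\le4\delta^{\bar\beta}$ and $\alpha_1\le2\delta$. Hence $W\le6$ for the pair $(\bar\beta E,E)$, which lies outside $\mathcal R_{\rm C}$. For canceling policies this contradicts Theorem 1. For suspending policies with $\beta\ge1$, it contradicts Theorem 2(i).

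*Upper bounds.* For $\beta\ge1$, use Theorem 1 on the diagonal. Now let $\beta<1$. Suppose one family of budget-$B$ policies has $W=O(e^{-\nu B})$, with $\nu\ge0$, for both pairs $(\beta E,E)$ and $(E,\beta E)$.

After running it, declare $0$ if $Z<-(1-\beta)EB$, and $1$ if $Z\ge(1-\beta)EB$. Otherwise run a fresh test of error at most $\delta/2$. A wrong decision within the budget has probability $O(e^{-(E+\nu)B})$. An overrun has probability $O(e^{-(\beta E+\nu)B})$. Both constraints therefore hold with
$$B=\frac{\ln(1/\delta)+O(1)}{E+\nu}.$$
For any $E<E(\beta)$, symmetry shows that one fixed-deadline policy serves both pairs with $\nu=0$. This proves the formula for $B_{\rm C}$.

For suspension, take $E=E(\beta)$. By the proof of Corollary 1, Theorem 3 applies to $(\beta E,E)$ with some $(a,T,s)$. By symmetry it applies to $(E,\beta E)$ with $(a,T,1-s)$. With common $\mu$ and $\varepsilon$, the two policies have the same first stage. After that stage, follow the first policy if $Z'\le0$ and the second if $Z'>0$.

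By (6), $\gamma_{\rm F}'(s)>0$. Symmetry then gives $s<1/2$ and $\gamma_{\rm F}(1/2)>g$. For the first pair, the event $\{Z'>0\}$ contributes to $W$ at most
$$e^{gB}\,\mathbb E_0[e^{sZ'};Z'>0]\le e^{gB}\,\mathbb E_0e^{Z'/2}=O\big(e^{(g-(1-\varepsilon)\gamma_{\rm F}(1/2))B}\big).$$
This is exponentially small for small $\varepsilon$. The event $\{Z'\le0\}$ is covered by Theorem 3. The second pair is handled in the same way, with tilt $1-s$. Thus some $\nu>0$ serves both pairs. ∎

### F. Proof of the Converse in Theorem 5

Suppose $\min_s\Lambda_{\hat\gamma}(s)>1$. This persists when both exponents are lowered slightly, so it suffices to prove $W\ge e^{-o(B)}$ for every such pair.

Define
$$\chi(s)=(1+c)\ell(s)+\ln(1-p)-\ln\big(1-p\rho(s)e^{\ell(s)}\big),$$
with $\chi=+\infty$ where $p\rho e^\ell\ge1$. This function is convex and lower semicontinuous, and our assumption says that $c\hat\gamma<\chi$. Separating the hypograph of $c\hat\gamma$ from the epigraph of $\chi$ gives an affine function $\hat\ell$ with
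$$\hat\ell\ge\hat\gamma\ge0,\qquad\Lambda_{\hat\ell}\ge1\quad\text{on }[0,1].\tag{12}$$

A request reveals nothing except at ages $1$ and $1+c$. A policy therefore reads two i.i.d. lists. The F-list records the outcomes at age $1$, each a miss or a hit with its sample, at a price of $1$ per entry. The R-list holds the samples of completed misses, at a price of $c$ per entry. The number of R-entries read cannot exceed the number of misses read.

Let $J$ be the first index at which the full costs of the F-entries sum to at least $B$. Let $t$ be $c$ times the number of misses among these $J$ entries, so that $B\le J+t<B+1+c$. Reveal these entries at the start.

The policy's remaining readings cost at most $t$. Indeed, if it reads at least $J$ F-entries, the others cost at most $B-J\le t$. If it reads fewer, its remaining readings are at most $t/c$ R-entries.

Give each reading an affine weight:

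| Reading | Weight |
|---|---|
| Hit among the first $J$ entries | $\ell$ |
| Miss among the first $J$ entries | $(1+c)\ell-c\hat\ell$ |
| Later F-entry | $\hat\ell$ |
| R-entry | $c\hat\ell$ |

By (12), for every reading and every $s$, the factor $\exp(\text{weight}(s)+s\cdot\text{LLR})$ has conditional mean at least $1$ under hypothesis $0$. The weights sum to at most
$$(J+t)\ell-t\hat\ell+t\hat\ell\le(B+1+c)\ell.$$
Each weight is bounded, and the number of readings has a deterministic bound of order $B$. Pad the sequence to that length with empty readings of weight zero, and cut it into $k$ equal blocks. Lemma 2 applies. ∎

### G. Proof of Proposition 2

For $0<x<p$,
$$\max_{y\ge0}\big[-\ln(1-p+pe^{-y})-xy\big]=d(x\|p).\tag{13}$$

For cancellation, put $y=Ds(1-s)$. The exponent $g$ of either deadline satisfies $(1+c)g\le y+m_{\rm C}$. For deadline $1$ this follows from (13). For deadline $1+c$ it follows from $(1-p)e^{-y+(1+c)g}\le1$. The condition $\ell(s)\le\gamma(s)$ thus implies
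$$(1+c)(1-s)E_0+Ds^2\le m_{\rm C}.$$
Hence $s\le\sqrt{m_{\rm C}/D}\to0$, and the first bound follows.

For suspension, put $s=y/D$ with $y$ fixed. As $D\to\infty$,
$$\gamma_{\rm F}(y/D)\to-\ln(1-p+pe^{-y}),\qquad\gamma_{\rm R}(y/D)\to y/c.$$
Let $y_0$ attain (13) for $x=1/c$. For $y_0<y<y_1$, bound $\hat\gamma$ from below by the chord joining $\gamma_{\rm F}$ at $y_0/D$ to $\gamma_{\rm R}$ at $y_1/D$. Letting $D\to\infty$ and then $y_1\to\infty$ gives
$$\liminf_{D\to\infty}\hat\gamma(y/D)\ge y/c+d(1/c\|p).$$
Consequently,
$$\limsup_{D\to\infty}\Lambda_{\hat\gamma}(y/D)\le p\,e^{E_0-cy/(1+c)}+e^{(1+c)E_0-m_{\rm S}}.$$
If $(1+c)E_0<m_{\rm S}$, the right side is below $1$ for large $y$. Theorem 5 gives the second bound. ∎
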